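# A rule of signs for recognizing heavy tails from conditional tail moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a loss is heavy-tailed with a small enough tail index, scale-free functions of its Value-at-Risk and Conditional Tail Moments converge as the level tends to zero. We ask when one such limit forces regular variation in return. Consider a scale-free product of powers of these quantities whose exponents change sign at most twice. Assuming only that the moments involved are finite, we show that a positive finite limit implies that the Value-at-Risk is regularly varying. The number two is sharp: for every pattern with three or more sign changes, some choice of exponents admits a log-periodic counterexample. The positive result extends to smooth functions under sign, non-degeneracy and boundedness conditions. As an application, for losses with a finite third moment, the (uncentred) Conditional Tail Skewness has a finite limit if and only if the loss is heavy-tailed with tail index below $1/3$. Its upper limit is never smaller than an optimal constant close to $30.67$.

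**Keywords:** Conditional Tail Moment, Conditional Tail Skewness, Heavy-tailed distributions, Mercerian theorems, Regular variation.

**AMS subject classification:** 62G32, 60G70, 26A12.

## 1 Introduction

Several risk measures summarize a loss distribution by its moments beyond the Value-at-Risk (VaR). Examples are the Conditional Tail Expectation, the Conditional Tail Variance (CTV) [11] and the Conditional Tail Skewness (CTS) [7]. El Methni, Gardes and Girard [5] write them all as functions of the VaR and of a few Conditional Tail Moments (CTM), and estimate them at extreme levels $\alpha\to0$ when the loss is heavy-tailed. The CTS is the only scale-free measure in their table, and it has a finite limit when the tail index is below $1/3$. Is the stabilization of the CTS evidence of a heavy tail? More generally, which risk measures of their class can certify the assumption under which they are estimated?

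Converses of this kind are called Mercerian theorems. Karamata's converse theorem [2, Theorem 1.6.1] deals with the ratio of one tail moment to the matching power of the VaR; see [8] for truncated moments. The theorems of Drasin–Shea and Jordan [2, Chapter 5] compare a function with a linear transform of it. Domains of attraction are characterized by particular ratios of moments of the excess over a threshold in [1, 6, 10], and by the consistency of the Hill estimator in [9]. To our knowledge, none of these results covers the CTS, or general nonlinear combinations of tail moments of arbitrary orders. The CTS also has two awkward features: its limit is not monotone in the tail index, and we shall see that it can be exactly constant for a distribution that is not Pareto.

Our first contribution is a converse theorem for any number of moments of any positive orders. Its main condition is that the partial derivatives of the risk measure, listed by increasing order of the moments, change sign at most twice. Our second contribution is to show that three sign changes are too many. Our third is to settle the case of the CTS, including a sharp lower bound for its upper limit.

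The proofs rest on a comparison between the moments of a given tail and those of a Pareto tail (Lemma 2). When a ratio of two moments is bounded from above, such comparisons are close to the sharp reverse Hölder estimates of Vasyunin [12] and of Dindoš and Wall [4]. We also need the case where the ratio is bounded from below, and we derive both cases from one identity.

Section 2 defines the scale-free risk measures. Section 3 states the rule of signs, and Section 4 applies it to the CTS. All proofs are collected in the Appendix.

## 2 Scale-free risk measures: definition and limits

### 2.1 Conditional Tail Moments

Let $Y$ be a real loss variable with survival function $\bar F$, where $\bar F(0)>0$. The quantity $\mathrm{VaR}(\alpha)=\inf\{y:\bar F(y)\le\alpha\}$ is positive for small $\alpha$. For such levels and $c>0$, let
$$\mathrm{CTM}_c(\alpha)=\frac1\alpha\int_0^\alpha \mathrm{VaR}(s)^c\,ds. \tag{1}$$
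When $\bar F$ is continuous, as in [5], this equals $\mathbb E(Y^c\mid Y>\mathrm{VaR}(\alpha))$. We take (1) as the definition in general. Throughout, orders $0<a_1<\dots<a_J$ are fixed and we assume

**(M)** $\mathbb E(Y_+^{a_J})<\infty$.

We say that $Y$ has *tail index* $\gamma\ge0$ if $y\mapsto\mathrm{VaR}(1/y)$ is regularly varying with index $\gamma$. If $\gamma>0$, then $Y$ is *heavy-tailed*. This is equivalent to the regular variation of $\bar F$ with index $-1/\gamma$.

### 2.2 Scale-free risk measures

It is convenient to work with the vector
$$V(\alpha)=\Big(\log\mathrm{VaR}(\alpha),\ \tfrac1{a_1}\log\mathrm{CTM}_{a_1}(\alpha),\dots,\tfrac1{a_J}\log\mathrm{CTM}_{a_J}(\alpha)\Big),$$
whose coordinates are numbered from $0$ to $J$. Rescaling $Y$ translates $V$ along $\mathbf 1=(1,\dots,1)$. Put $V^\circ(\alpha)=V(\alpha)-\log\mathrm{VaR}(\alpha)\,\mathbf 1$ and
$$P_c(\gamma)=-\frac1c\log(1-c\gamma),\qquad P(\gamma)=\big(0,P_{a_1}(\gamma),\dots,P_{a_J}(\gamma)\big).$$
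By Karamata's theorem ([2, Theorem 1.5.11], see also [5, Lemma 1]), if $Y$ has tail index $\gamma\in[0,1/a_J)$, then
$$V^\circ(\alpha)\to P(\gamma)\quad\text{as }\alpha\to0. \tag{2}$$

Let $U\subset\mathbb R^{J+1}$ be an open convex set which is invariant under translation along $\mathbf 1$ and contains $P(\gamma)$ for all $\gamma\in(0,1/a_J)$. A *scale-free risk measure* is a quantity $\Psi(V(\alpha))$, where $\Psi:U\to\mathbb R$ is continuously differentiable and $\Psi(v+s\mathbf 1)=\Psi(v)$ for all $s$. Its Pareto values are
$$\psi(\gamma)=\Psi(P(\gamma)),\qquad \gamma\in\Gamma:=\{\gamma\in[0,1/a_J):P(\gamma)\in U\}.$$

## 3 Main results

The central assumption concerns the signs of the partial derivatives of $\Psi$.

**(S)** There exist $0<a<b\le a_J$ such that, at every point of $U$,
$$(a_j-a)(a_j-b)\,\partial_j\Psi\ge0\quad\text{for } j=1,\dots,J,$$
with strict inequality for at least one $j$. Moreover, $\partial_0\Psi$ is either identically zero or everywhere positive.

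The derivatives thus follow the pattern $(+,-,+)$, each block having any length. No constraint is placed on an order equal to $a$ or $b$. The opposite pattern is covered by considering $-\Psi$. We also need the Pareto values to carry some information on the tail index.

**(N)** $\psi$ is not constant on any open subinterval of $(0,1/a_J)$.

This condition cannot be dropped. If $\psi$ is constant near $\gamma_0$, let $\log\mathrm{VaR}(e^{-t})$ have derivative $\gamma(t)=\gamma_0+\varepsilon\sin\log t$ for large $t$, with $\varepsilon$ small. Dominated convergence gives $V^\circ(e^{-t})-P(\gamma(t))\to0$, so the risk measure converges although $Y$ has no tail index.

The last condition bears on the distribution.

**(B)** $V^\circ(\alpha)$ stays in a compact subset of $U$ for all small $\alpha$.

**Theorem 1** *Suppose* **(M)**, **(S)** *and* **(N)** *hold, and let $C\in\mathbb R$. The following are equivalent:*

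(i) **(B)** *holds and $\Psi(V(\alpha))\to C$ as $\alpha\to0$;*

(ii) *$Y$ has a tail index $\gamma\in\Gamma$, and $\psi(\gamma)=C$.*

In all our applications, **(B)** follows from the convergence itself. Consider first the products
$$\Pi_d(\alpha)=\mathrm{VaR}(\alpha)^{d_0}\prod_{j=1}^J\mathrm{CTM}_{a_j}(\alpha)^{d_j/a_j},\qquad \sum_{j=0}^Jd_j=0,$$
where $d_1,\dots,d_J$ are nonzero. The exponent $d_0$ may vanish, in which case it is ignored when counting sign changes.

**Corollary 1** *Suppose* **(M)** *holds and $(d_0,\dots,d_J)$ has at most two sign changes. Then $\Pi_d(\alpha)$ has a limit in $(0,\infty)$ as $\alpha\to0$ if and only if $Y$ has a tail index in $[0,1/a_J)$.*

No other sign pattern has this property for all exponents.

**Theorem 2** *Let $s_0\in\{-1,0,1\}$ and $s_1,\dots,s_J\in\{-1,1\}$ form a sequence with at least three sign changes, and let $\gamma\in(0,1/a_J)$. There exist exponents $d_j$ with signs $s_j$ and sum zero, and a distribution with*
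$$\mathrm{VaR}(\alpha)=\alpha^{-\gamma}\exp\theta(\log(1/\alpha)),$$
*where $\theta$ is periodic and non-constant, such that $\Pi_d$ is constant on $(0,1)$. This distribution has a density and satisfies* **(M)** *and* **(B)** *with $U=\mathbb R^{J+1}$, but it has no tail index.*

The failure already occurs with the four quantities $\mathrm{VaR},\mathrm{CTM}_1,\mathrm{CTM}_2,\mathrm{CTM}_3$ used in [5]. For $\gamma=1/4$, the proof gives exponents arbitrarily close to $(-2,25,-40,17)$.

## 4 Application: the Conditional Tail Skewness

### 4.1 A characterization of heavy tails

Recall that $\mathrm{CTV}=\mathrm{CTM}_2-\mathrm{CTM}_1^2$. For real $k>2$, let
$$S_k(\alpha)=\frac{\mathrm{CTM}_k(\alpha)}{\mathrm{CTV}(\alpha)^{k/2}},\qquad \psi_k(\gamma)=\frac{(1-\gamma)^k(1-2\gamma)^{k/2}}{\gamma^k(1-k\gamma)},$$
with $S_k=+\infty$ when the CTV vanishes. Then $S_3$ is the CTS, and $S_4$ is the conditional tail kurtosis suggested in [5].

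**Corollary 2** *Suppose $\mathbb E(Y_+^k)<\infty$. Then $S_k(\alpha)$ has a finite limit as $\alpha\to0$ if and only if $Y$ is heavy-tailed with tail index $\gamma<1/k$. The limit is then $\psi_k(\gamma)$.*

The numerator of the CTS is not centred. The centred version is
$$\tilde S=(\mathrm{CTM}_3-3\,\mathrm{CTM}_1\mathrm{CTM}_2+2\,\mathrm{CTM}_1^3)/\mathrm{CTV}^{3/2}.$$
It obeys a similar rule above the value $2$ of the exponential distribution.

**Corollary 3** *Suppose $\mathbb E(Y_+^3)<\infty$ and the CTV is positive at all small levels. Then $\tilde S(\alpha)$ has a limit in $(2,\infty)$ as $\alpha\to0$ if and only if $Y$ is heavy-tailed with tail index $\gamma<1/3$.*

### 4.2 Attainable values

Let $C_k$ be the minimum of $\psi_k$ on $(0,1/k)$. The derivative of $\psi_3$ has the sign of $-(\gamma^3+5\gamma^2-5\gamma+1)$. Hence $\psi_3$ decreases from $+\infty$ to $C_3\approx30.67$, reached at $\gamma\approx0.2873$, and then increases to $+\infty$.

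At a single level the CTS can be much smaller: two-point tails give values close to $16/\sqrt{27}\approx3.08$. However, no distribution keeps it below a constant smaller than $C_3$ at all extreme levels.

**Theorem 3** *If $k>2$ and $\mathbb E(Y_+^k)<\infty$, then $\limsup_{\alpha\to0}S_k(\alpha)\ge C_k$. Equality holds for the Pareto distribution whose tail index minimizes $\psi_k$.*

Every limit $C>C_3$ of the CTS is compatible with exactly two tail indices. Moreover, the two corresponding Pareto laws are not the only ones whose CTS is identically $C$.

**Proposition 1** *For every $C>C_3$, there is a distribution with a density such that $S_3(\alpha)=C$ for all $\alpha\in(0,1)$, and which is not Pareto above any threshold.*

### 4.3 Regression case

Given a covariate $X$, all the above results apply to the distribution of $Y$ given $X=x$. Denote its CTS by $\mathrm{RCTS}(\alpha|x)$. We obtain a converse in the spirit of [9] for any estimator that is consistent at fixed levels.

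**Corollary 4** *Suppose $\mathbb E(Y_+^3|X=x)<\infty$ and that, for each fixed small $\alpha$, $\widehat{\mathrm{RCTS}}_n(\alpha|x)$ converges in probability to $\mathrm{RCTS}(\alpha|x)<\infty$. Suppose there exist $C\in\mathbb R$ and a positive sequence $\beta_n\to0$ such that $\widehat{\mathrm{RCTS}}_n(\alpha_n|x)\to C$ in probability whenever $\alpha_n\to0$ and eventually $\alpha_n\ge\beta_n$. Then $Y$ given $X=x$ is heavy-tailed, with tail index $\gamma(x)<1/3$ and $\psi_3(\gamma(x))=C$.*

## 5 Appendix: Proofs

### 5.1 Preliminary results

For a non-decreasing real function $p$ on $\mathbb R$ or on a right half-line, set
$$M_c(t)=\int_0^\infty e^{cp(t+s)-s}ds,\qquad w_c=\frac1c\log M_c,\qquad w=(w_{a_1},\dots,w_{a_J}).$$
We call $p$ *admissible* if $M_{a_J}$ is finite. All orders $c$ below lie in $(0,a_J]$. For admissible $p$, the function $e^{-t}M_c(t)$ has derivative $-e^{cp(t)-t}$ almost everywhere and tends to zero. The one-sided derivatives of $w_c$ are
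$$w_c'(t\pm)=\frac1c\Big(1-e^{c(p(t\pm)-w_c(t))}\Big)\in[0,1/c). \tag{3}$$
For $c<c'$ we have $p(t+)\le w_c(t)\le w_{c'}(t)$. Both inequalities are strict unless $p$ is constant on $(t,\infty)$.

Under **(M)**, the function $q(t)=\log\mathrm{VaR}(e^{-t})$ is admissible. For $p=q$, we have $(q(t),w(t))=V(e^{-t})$.

Fix $0<a<b\le a_J$ and put $R=w_b-w_a$. Since $P_b-P_a$ is an increasing homeomorphism from $[0,1/b)$ onto $[0,\infty)$, the equation
$$P_b(g(t))-P_a(g(t))=R(t)$$
defines a continuous function $g$. It is the tail index of the Pareto law having the same ratio of power means of orders $a$ and $b$. We write $g_q$ when $p=q$.

Given $\gamma\in(0,1/b)$, let
$$f_c(x)=\frac{1-(1-c\gamma)e^{cx}}c.$$
Note that $f_c(0)=\gamma$, and that $f_a$ is concave and positive on $(-\infty,P_a(\gamma))$. For $u-l\le P_a(\gamma)$, let $\nu_{l,u}$ be the probability measure on the interval with endpoints $l$ and $u$ whose density is proportional to $e^{by}f_a(u-y)$. If $l=u$, it is the Dirac mass at that point. Define
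$$H_c(l,u)=\int e^{(c-b)y}\,d\nu_{l,u}(y).$$

**Lemma 1** (i) *For $x\le P_a(\gamma)$, $(f_b-f_a)(x)$ has the sign of $x$.*

(ii) *For $u-l\le P_a(\gamma)$,*
$$e^{cl}(f_c-f_a)(u-l)=\frac{c-a}{b-a}\,H_c(l,u)\,e^{bl}(f_b-f_a)(u-l).$$

(iii) *If $c\ne b$ and $(l_1,u_1)$, $(l_2,u_2)$ are distinct pairs in this domain with $l_1\le l_2$ and $u_1\le u_2$, then $(c-b)\big(H_c(l_2,u_2)-H_c(l_1,u_1)\big)>0$.*

**Proof.** Since $f_c'=cf_c-1$, we have $(f_c-f_a)'=c(f_c-f_a)+(c-a)f_a$. Solving this equation from $0$ and changing variables gives
$$e^{cl}(f_c-f_a)(u-l)=(c-a)\int_l^u e^{cy}f_a(u-y)\,dy.$$
This proves (i) and (ii).

For (iii), neither endpoint of the support of $\nu_{l_2,u_2}$ is smaller than the corresponding endpoint for $\nu_{l_1,u_1}$. Where the supports overlap, the ratio of the densities is proportional to $f_a(u_2-y)/f_a(u_1-y)$. This is non-decreasing in $y$ because $\log f_a$ is concave. Hence $\nu_{l_2,u_2}$ is stochastically larger than $\nu_{l_1,u_1}$, which is also clear if one of them is a Dirac mass. The supports differ since $l_1+u_1<l_2+u_2$, so the measures are distinct. As $(c-b)e^{(c-b)y}$ is strictly increasing, (iii) follows. ■

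The next lemma is the comparison with a Pareto tail.

**Lemma 2** *Let $p$ be admissible on $\mathbb R$ with $g(0)=\gamma>0$, and normalized by an additive constant so that $w_a(0)=P_a(\gamma)$. Suppose that, for some $\sigma\in\{-1,1\}$, $\sigma(g(t)-\gamma)\ge0$ for all $t\ge0$. Put $D_c=(1-c\gamma)M_c(0)-1$. Then $\sigma p(0+)\ge0$, $D_a=D_b=0$ and*
$$\sigma(c-a)(c-b)D_c\ge0\quad\text{for all }c\in(0,a_J].$$
*If $D_c=0$ for some $c\notin\{a,b\}$, then $p(t)=\gamma t$ for all $t>0$.*

**Proof.** The normalization gives $w_b(0)=P_b(\gamma)$, so $D_a=D_b=0$. By (3),
$$R'(0\pm)=(f_b-f_a)(p(0\pm)). \tag{4}$$
Since $\sigma R'(0+)\ge0$, Lemma 1(i) yields $\sigma p(0+)\ge0$.

Let $l=w_a-P_a(\gamma)$. Then $l(0)=0$, $p-l\le P_a(\gamma)$, and $l'=f_a(p-l)\ge0$ almost everywhere. Introduce
$$E_c(t)=e^{-t}\big((1-c\gamma)M_c(t)-e^{cl(t)}\big).$$
We have $E_c(0)=D_c$. Also $E_c(t)\to0$, because $|E_c(t)|=O\big(e^{-t}(1+M_{a_J}(t))\big)$. Almost everywhere,
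$$E_c'=c\,e^{cl-t}(f_c-f_a)(p-l). \tag{5}$$
Moreover, $E_b(t)=e^{bl(t)-t}\big(e^{b(R(t)-R(0))}-1\big)$, so that $\sigma E_b\ge0$ on $[0,\infty)$.

Let $c\notin\{a,b\}$ and $H(t)=H_c(l(t),p(t+))$. By (5) and Lemma 1(ii),
$$E_c'=\frac{c(c-a)}{b(b-a)}\,H\,E_b'.$$
Since $l$ and $p$ are non-decreasing, Lemma 1(iii) shows that $(c-b)H$ is non-decreasing.

We claim that $H(t)E_b(t)\to0$. If $c<b$, this holds because $H$ is bounded on $[0,\infty)$. If $c>b$, then $H\le e^{(c-b)w_c}$ and $|E_b|\le e^{bw_c-t}$, so $|HE_b|\le e^{-t}M_c\to0$. An integration by parts therefore gives the identity
$$D_c=\frac{c(c-a)}{b(b-a)}\int_{(0,\infty)}E_b\,dH, \tag{6}$$
from which the sign of $D_c$ follows.

Suppose now that $D_c=0$. Let $T\in(0,\infty]$ be the first positive time at which $g$ vanishes. On $[0,T)$ we have $p<w_a$, so $l$ is strictly increasing and $H$ is strictly monotone. As $E_b$ is continuous and of constant sign, (6) forces $E_b=0$ on $[0,T)$. Thus $g=\gamma$ on $[0,T)$, and $T=\infty$ by continuity. By (5) and Lemma 1(i), $p=l$ almost everywhere on $(0,\infty)$. Hence $l'=f_a(0)=\gamma$, and $p(t)=\gamma t$ for $t>0$ by monotonicity. ■

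As is customary in Mercerian theory, we pass to limits of translates.

**Lemma 3** *Suppose* **(M)** *and* **(B)** *hold. Every sequence $t_n\to\infty$ has a subsequence along which $q(t_n+\cdot)-q(t_n)$ converges to an admissible function $p$ on $\mathbb R$, at all continuity points of $p$. The associated functions $w_c$ and $g$ converge locally uniformly. If $\Psi(V(\alpha))\to C$, then*
$$(p(t\pm),w(t))\in U\quad\text{and}\quad\Psi(p(t\pm),w(t))=C\quad\text{for all }t\in\mathbb R. \tag{7}$$

We call such a function $p$ a *limit profile*.

**Proof.** Consider first the functions associated with $q$. By **(B)**, $M_{a_J}\le Ke^{a_Jq}$ for large $t$ and some $K\ge1$. The function $N(t)=e^{-t}M_{a_J}(t)$ then satisfies $N'\le-N/K$. Hence, for large $t$ and all $s\ge0$,
$$e^{a_Jq(t+s)}\le M_{a_J}(t+s)\le e^{(1-1/K)s}M_{a_J}(t)\le Ke^{(1-1/K)s}e^{a_Jq(t)}.$$
The translates are thus locally uniformly bounded, and Helly's theorem provides $p$. The same bound gives the pointwise convergence of the $w_c$ by dominated convergence. This convergence is locally uniform by (3).

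Finally, $V(\alpha)$ eventually lies in $\mathcal K+\mathbb R\mathbf 1$ for some compact $\mathcal K\subset U$. This set is closed and contained in $U$. So (7) holds at the continuity points of $p$, and then for all one-sided limits. ■

The following lemma serves to check **(B)**.

**Lemma 4** *Suppose* **(M)** *holds and $V^\circ(\alpha)$ is unbounded as $\alpha\to0$. Then, along some sequence $\alpha_n\to0$, the last coordinate of $V^\circ(\alpha_n)$ tends to $+\infty$ while the others remain bounded.*

**Proof.** Take $p=q$, $c=a_J$, and $c'\in(0,c)$ larger than all the other orders. Let $\Delta=w_c-w_{c'}$.

Suppose first that $\Delta\le\kappa$ for large $t$. By (3), for fixed $L>0$ and large $t$,
$$w_{c'}(t)\le w_c(t)\le w_{c'}(t-L)+\kappa+L/c.$$
With $N(t)=e^{-t}M_{c'}(t)$, this reads $N(t)\le e^{c'\kappa-L(1-c'/c)}N(t-L)$. Choose $L$ such that this factor is at most $1/2$. Then
$$N(t)\le N(t-L)-N(t)\le e^{c'q(t)-t+L},$$
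so $w_c-q\le\kappa+L/c'$. All coordinates of $V^\circ$ lie between $0$ and $w_c-q$, which contradicts the hypothesis.

Hence $\Delta$ is unbounded. Since it is Lipschitz, there are continuity points $t_n\to\infty$ of $q$ with $\Delta(t_n)\to\infty$ and $\Delta'(t_n)>0$. At these points $w_{c'}'<1/c$, so (3) gives $e^{c'(q-w_{c'})}>1-c'/c$. Thus $(w_{c'}-q)(t_n)$ is bounded, and $\alpha_n=e^{-t_n}$ is suitable. ■

The sign condition leads to a strong maximum principle.

**Proposition 2** *Suppose* **(S)** *holds, and let $p$ be admissible on $\mathbb R$ and satisfy (7). If $g$ attains a global maximum or minimum $\gamma$ at $t_0$, then $g=\gamma$ on $[t_0,\infty)$ and $\gamma<1/a_J$.*

**Proof.** If $\gamma=0$, then $p$ is constant on $(t_0,\infty)$ and the result is clear. Assume $\gamma>0$, take $t_0=0$, and normalize $p$ as in Lemma 2. Let $\sigma=1$ for a minimum and $\sigma=-1$ for a maximum, and put $x_\pm=p(0\pm)$.

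By (4) and Lemma 1(i), $\sigma x_-\le0\le\sigma x_+$. Since $x_-\le x_+$, there are two cases: either $x_-=x_+=0$, or else $\sigma=1$, $x_-\le0\le x_+$ and $x_-<x_+$. In both, $(0,w(0))\in U$ by convexity. Let $(d_0,\dots,d_J)$ be the gradient of $\Psi$ at this point. Its coordinates sum to zero. By **(S)** and Lemma 2,
$$\sigma d_jD_{a_j}\ge0,\qquad j=1,\dots,J. \tag{8}$$
It suffices to show that all these products vanish. Indeed, **(S)** provides $j$ with $d_j\neq0$ and $a_j\notin\{a,b\}$. Lemma 2 then gives $p(t)=\gamma t$ for $t>0$, and admissibility gives $\gamma<1/a_J$.

We shall use the following form of (3):
$$w_c'(0\pm)=f_c(x_\pm)+\frac{e^{cx_\pm}D_c}{cM_c(0)}. \tag{9}$$

*First case: $x_-=x_+=0$.* Here $w_a'(0)=w_b'(0)=\gamma$. Hence, as $t\downarrow0$ through continuity points of $p$,
$$R'(t)=(f_b-f_a)(p(t)-\gamma t)+o(t).$$
Moreover, $(f_b-f_a)(x)\sim(b-a)\gamma x$ as $x\to0$. Since $\sigma R$ is minimal at $0$, there are continuity points $h_n\downarrow0$ with $\sigma R'(h_n)\ge0$. The negative part of $\sigma(p(h_n)-\gamma h_n)$ is therefore $o(h_n)$. So we can choose $x_n=\gamma h_n+o(h_n)$ with $\sigma(p(h_n)-x_n)\ge0$.

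Using (7), $\partial_0\Psi\ge0$, $\sum_{j=0}^J d_j=0$ and (9), we obtain
$$\sigma C\ge\sigma\Psi(x_n,w(h_n))=\sigma C+h_n\sum_{j=1}^J\frac{\sigma d_jD_{a_j}}{a_jM_{a_j}(0)}+o(h_n).$$
By (8), every term of the sum is zero.

*Second case: $\sigma=1$ and $x_-<x_+$.* By (7), $\Psi(x_-,w(0))=\Psi(x_+,w(0))$. So **(S)** forces $\partial_0\Psi\equiv0$. Thus $\sum_{j\ge1}d_j=0$ and $\Psi(0,w(t))=C$ near $t=0$. Differentiating on each side gives
$$\sum_{j=1}^Jd_j\big(w_{a_j}'(0\pm)-f_a(x_\pm)\big)=0.$$
By Lemma 1(i), some probability measure $\mu$ on $\{x_-,x_+\}$ satisfies $\int(f_b-f_a)\,d\mu=0$. Averaging the two equations with respect to $\mu$ and using (9),
$$\sum_{j=1}^Jd_j\int(f_{a_j}-f_a)\,d\mu+\sum_{j=1}^J\frac{d_jD_{a_j}}{a_jM_{a_j}(0)}\int e^{a_jx}\,d\mu(x)=0. \tag{10}$$
By Lemma 1(ii) and the choice of $\mu$,
$$\int(f_c-f_a)\,d\mu=\frac{c-a}{b-a}\int\big(H_c(0,x)-1\big)(f_b-f_a)(x)\,d\mu(x).$$
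Now $H_c(0,x)-1$ has the sign of $(c-b)x$. So the last expression is zero or has the sign of $(c-a)(c-b)$, and it vanishes for $c\in\{a,b\}$. By **(S)** and (8), all the terms in (10) are non-negative. They must all vanish. ■

### 5.2 Proofs of main results

**Proof of Theorem 1.** That (ii) implies (i) follows from (2). Assume (i), and let $\gamma_-$ and $\gamma_+$ be the lower and upper limits of $g_q$ at infinity. By **(B)**, $\gamma_+<1/b$. Every limit profile satisfies (7) and $\gamma_-\le g\le\gamma_+$. Choosing $t_n$ with $g_q(t_n)\to\gamma_+$ and applying Proposition 2 shows that $\gamma_+<1/a_J$.

Suppose that $\gamma_-<\gamma_+$. Fix $\gamma\in(\gamma_-,\gamma_+)$ and $\sigma\in\{-1,1\}$. Let $\gamma^*=\gamma_+$ if $\sigma=1$, and $\gamma^*=\gamma_-$ otherwise. Choose $\tau_n\to\infty$ with $g_q(\tau_n)\to\gamma^*$, and let $t_n$ be the last time before $\tau_n$ at which $g_q=\gamma$. Then $t_n\to\infty$ and, for large $n$, $\sigma(g_q-\gamma)\ge0$ on $[t_n,\tau_n]$.

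Along a subsequence, $(t_n)$ yields a limit profile $p$, and $\tau_n-t_n\to T\in[0,\infty]$. For this profile, $g(0)=\gamma$ and $\sigma(g-\gamma)\ge0$ on $[0,T)$. If $T<\infty$, then $g(T)=\gamma^*$ is a global extremum, and Proposition 2 gives $g=\gamma^*$ on $[T,\infty)$. In all cases, $\sigma(g-\gamma)\ge0$ on $[0,\infty)$.

Normalize $p$ as in Lemma 2, and put $v=(p(0+),w(0))-P(\gamma)$. Then $\sigma v_0\ge0$, and $v_j$ has the sign of $D_{a_j}$ for $j\geq1$. By Lemma 2 and **(S)**, $\sigma v_j\,\partial_j\Psi\ge0$ on $U$ for all $j$. Integrating along the segment from $P(\gamma)$ to $P(\gamma)+v$, which lies in $U$, gives $\sigma(C-\psi(\gamma))\ge0$. This holds for both signs, so $\psi=C$ on $(\gamma_-,\gamma_+)$, contradicting **(N)**.

Hence $\gamma_-=\gamma_+=:\gamma$, and $g\equiv\gamma$ for every limit profile. If $\gamma=0$, the profile is constant. If $\gamma>0$, put $l=w_a-P_a(\gamma)=w_b-P_b(\gamma)$. Then $0=R'=(f_b-f_a)(p-l)$ almost everywhere, so $p=l$ and $l'=\gamma$.

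In both cases $p$ is affine with slope $\gamma$. Being continuous, it is the limit of the translates at every point, including $0$, so $p(s)=\gamma s$. It follows that $q(t+s)-q(t)\to\gamma s$ for every $s$, that is, $Y$ has tail index $\gamma$. Finally, (2) and **(B)** give $\gamma\in\Gamma$ and $\psi(\gamma)=C$. ■

**Proof of Corollary 1.** Sufficiency follows from (2). Assume that $\Pi_d$ has a limit in $(0,\infty)$.

If $J=1$, then $w_{a_1}-q$ converges. By (3), $w_{a_1}'$ tends to some $\gamma\in[0,1/a_1)$, so $q(t+s)-q(t)\to\gamma s$. This is Karamata's converse theorem.

Let $J\ge2$, $U=\mathbb R^{J+1}$ and $\Psi(v)=\sum d_jv_j$. Replacing $d$ by $-d$ if needed, assume that the first nonzero exponent is positive. Choose $a$ strictly between the two orders at which the first sign change occurs, with $a\in(0,a_1)$ if it occurs between $d_0$ and $d_1$. Choose $b$ in the same way at the second change, or take $b=a_J$ if there is none. Then **(S)** holds, with strict inequality for $j=1$.

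The function $\psi$ is analytic and unbounded near $1/a_J$, which gives **(N)**. Since $d_J\ne0$ and $\Psi(V^\circ(\alpha))$ is bounded, Lemma 4 gives **(B)**. Theorem 1 now applies. ■

**Proof of Theorem 2.** We use a bifurcation argument of Hopf type, as in [3], with the exponents as parameters. Let $\mathcal A^m$ be the Banach algebra of real $2\pi$-periodic functions whose Fourier coefficients satisfy $\sum_k(1+|k|)^m|\hat\theta(k)|<\infty$.

Put $u_0=0$ and $u_j=1/(1-a_j\gamma)$, so that $u_0<\dots<u_J$. Let $L_j$ be the operator with Fourier multiplier $1/(1-iku_j)$, that is, $L_jf(t)=\int_0^\infty f(t+u_js)e^{-s}ds$. If $q(t)=\gamma t+\theta(t)$ is increasing, then
$$V(e^{-t})=\gamma t\mathbf 1+P(\gamma)+\big(A_j(\theta)(t)\big)_{0\le j\le J},$$
where $A_0(\theta)=\theta$ and $A_j(\theta)=a_j^{-1}\log(L_je^{a_j\theta})$ for $j\ge1$.

Let $I=\{j:s_j\ne0\}$. Set $m=1$ if $0\in I$, and $m=2$ otherwise. For $j\in I$, the map $A_j$ is analytic from a neighbourhood of $0$ in $\mathcal A^1$ to $\mathcal A^m$. It vanishes at $0$, where its derivative is $L_j$. We need to make $\sum_{j\in I}d_jA_j(\theta)$ constant.

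Choose a set $I_0=\{j_1<j_2<j_3<j_4\}\subset I$ on which the signs alternate, with $j_1=\min I$. Define $d^*_j=0$ for $j\notin I_0$, and
$$d_j^*=\kappa\,\frac{1+u_j^2}{\prod_{r\in I_0\setminus\{j\}}(u_j-u_r)},\qquad j\in I_0.$$
These four numbers alternate in sign, and we choose $\kappa=\pm1$ so that their signs are the $s_j$. Computing the third divided difference of $u\mapsto(1+u^2)/(1-\lambda u)$ gives
$$\sum_j\frac{d_j^*}{1-\lambda u_j}=\frac{\kappa\lambda(1+\lambda^2)}{\prod_{j\in I_0}(1-\lambda u_j)}.$$
Taking $\lambda=0$ shows that $\sum d_j^*=0$. Taking $\lambda=ik$ shows that the multiplier of $L^*=\sum d_j^*L_j$ vanishes exactly at $k=0,\pm1$, and that its modulus is of exact order $|k|^{1-m}$ at infinity. Thus $L^*$ is an isomorphism from $\mathcal A^1_*$ onto $\mathcal A^m_*$, where the subscript denotes the functions with no Fourier mode $|k|\le1$.

Let $\mathcal D$ be the plane of real vectors supported on $\{j_1,j_2,j_3\}$ with sum zero. The points $1/(1-iu_j)$ are distinct and lie on a circle, so no three are collinear. Hence $\delta\mapsto\sum\delta_jL_j\cos$ is an isomorphism from $\mathcal D$ onto the span of $\cos$ and $\sin$.

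Fix a vector $e$ supported on $I$, with sum zero and $e_j=s_j$ for $j\in I\setminus I_0$. Let $\pi_0$ denote subtraction of the mean over a period. For $(\varepsilon,\eta,\chi,\delta)$ near the origin of $\mathbb R^2\times\mathcal A_*^1\times\mathcal D$, define
$$G(\varepsilon,\eta,\chi,\delta)=\frac1\varepsilon\,\pi_0\sum_{j\in I}(d_j^*+\eta e_j+\delta_j)\,A_j\big(\varepsilon(\cos+\chi)\big)\in\pi_0\mathcal A^m.$$
This map extends analytically to $\varepsilon=0$, and $G(0)=L^*\cos=0$. Its derivative with respect to $(\chi,\delta)$ at the origin is
$$(\chi,\delta)\mapsto L^*\chi+\sum_j\delta_jL_j\cos,$$
which is an isomorphism onto $\pi_0\mathcal A^m$. By the implicit function theorem, $G=0$ has a solution $(\chi,\delta)$ that tends to zero with $(\varepsilon,\eta)$.

Take $\varepsilon,\eta>0$ small. Then $d=d^*+\eta e+\delta$ has signs $s_j$ and sum zero. The function $\theta=\varepsilon(\cos+\chi)$ is non-constant and continuously differentiable, with $|\theta'|<\gamma$. Let $Y=e^{q(Z)}$ with $Z$ standard exponential. Since $q'>0$, $Y$ has a density and the stated VaR, and $\Pi_d$ is constant. Conditions **(M)** and **(B)** hold because $\theta$ is bounded. For some $s$, the periodic function $t\mapsto q(t+s)-q(t)$ is non-constant, so $Y$ has no tail index. ■

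**Proof of Corollary 2.** Take the orders $(1,2,k)$, $U=\{v:v_2>v_1\}$ and
$$\Psi(v)=e^{kv_3}(e^{2v_2}-e^{2v_1})^{-k/2}.$$
Condition **(S)** holds with $(a,b)=(1,2)$, and $\psi=\psi_k$ satisfies **(N)**.

It remains to show that **(B)** holds whenever $S_k$ is bounded near $0$. Along a sequence as in Lemma 4, $S_k$ would tend to infinity, so $V^\circ$ is bounded. Moreover, $\mathrm{CTV}/\mathrm{VaR}^2\ge S_k^{-2/k}$, so $V^\circ$ stays away from the boundary of $U$. The result follows from Theorem 1. ■

**Proof of Corollary 3.** With the orders $(1,2,3)$ and the same set $U$, condition **(S)** again holds with $(a,b)=(1,2)$. The Pareto values are $2(1+\gamma)\sqrt{1-2\gamma}/(1-3\gamma)$. They exceed $2$ on $(0,1/3)$ and satisfy **(N)**.

Assume that $\tilde S$ has a limit in $(2,\infty)$. Lemma 4 shows as before that $V^\circ$ is bounded. Take $p=q$, let $\tau=(M_2-M_1^2)^{1/2}$, and let $z=(M_1-e^q)/\tau\geq0$, so that $M_1'=\tau z$. The third central tail moment $\mu_3=\tilde S\tau^3$ satisfies, almost everywhere,
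$$\mu_3'=\mu_3+\tau^3(z^3-3z)=\tau^3\big(\tilde S-2+(z-1)^2(z+2)\big).$$
For large $t$, the last factor is at least a positive constant times $1+z$. Hence $\lambda=\mu_3^{1/3}$ satisfies $\lambda'\ge\eta(\lambda+M_1')$ for some $\eta>0$. Thus $\lambda\to\infty$ and $\lambda-\eta M_1$ is eventually non-decreasing. So $\lambda/M_1$, and therefore $\tau/M_1$, is bounded away from zero. This proves **(B)**, and Theorem 1 applies. ■

**Proof of Theorem 3.** We may assume that the upper limit is finite. By the proof of Corollary 2, **(B)** holds. With $(a,b)=(1,2)$, it implies that $\gamma=\liminf g_q$ is positive.

Take a limit profile along a sequence $t_n$ such that $g_q(t_n)\to\gamma$. It satisfies $g\ge g(0)=\gamma$. After normalization, Lemma 2 with $\sigma=1$ gives
$$M_1(0)=\frac1{1-\gamma},\qquad M_2(0)=\frac1{1-2\gamma},\qquad(1-k\gamma)M_k(0)\ge1.$$
Therefore $\gamma<1/k$ and $\lim S_k(e^{-t_n})\ge\psi_k(\gamma)\ge C_k$. The equality case holds because $S_k\equiv\psi_k(\gamma)$ for the Pareto law with tail index $\gamma$. ■

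**Proof of Proposition 1.** Let $\gamma_1<\gamma_2$ be the solutions of $\psi_3(\gamma)=C$. For $z\in(1/\sqrt3,1)$, put
$$\gamma(z)=\frac{1-z^2}2,\qquad\omega(z)=z+\big(C(1-3\gamma(z))\big)^{1/3},$$
and note that $\omega'>0$. Consider the differential equation
$$\omega'(z)\,z'=z-\omega(z)\gamma(z).$$
With $\gamma=\gamma(z)$, its right-hand side equals $\gamma(1-3\gamma)^{1/3}\big(\psi_3(\gamma)^{1/3}-C^{1/3}\big)$. A solution with $\gamma(z(0))\in(\gamma_1,\gamma_2)$ is therefore strictly decreasing, with $\gamma(z(t))\to\gamma_2$ and $z'(t)\to0$.

Let $\tau(t)=\exp\int_0^t\gamma(z(s))\,ds$ and
$$Q=\tau\,(\omega(z)-z),\qquad m_1=\tau\,\omega(z),\qquad m_2=\tau^2+m_1^2,\qquad m_3=C\tau^3.$$
Direct differentiation gives $m_j'=m_j-Q^j$ for $j=1,2,3$. Since $3\gamma_2<1$, we have $e^{-t}m_j(t)\to0$, and so $m_j(t)=\int_0^\infty Q(t+s)^je^{-s}ds$.

As $Q'/Q\to\gamma_2$, we may shift the origin so that $Q'>0$ on $[0,\infty)$. The variable $Y=Q(Z)$, with $Z$ standard exponential, then has a density, and $\mathrm{CTM}_j(e^{-t})=m_j(t)$. Hence $S_3\equiv C$. The ratio $(\mathrm{CTM}_1-\mathrm{VaR})/\sqrt{\mathrm{CTV}}$ at level $e^{-t}$ equals $z(t)$. It is strictly decreasing, whereas it is constant for a Pareto tail. ■

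**Proof of Corollary 4.** Let $\alpha^{(j)}\to0$ be any sequence of small levels. Choose $n_1<n_2<\cdots$ such that, for all $n\ge n_j$, we have $\beta_n\le\alpha^{(j)}$ and
$$\mathbb P\Big(\big|\widehat{\mathrm{RCTS}}_n(\alpha^{(j)}|x)-\mathrm{RCTS}(\alpha^{(j)}|x)\big|>1/j\Big)\le1/j.$$
Set $\alpha_n=\alpha^{(j)}$ for $n_j\le n<n_{j+1}$. The estimator converges to $C$ along $(\alpha_n)$, so $\mathrm{RCTS}(\alpha^{(j)}|x)\to C$. Hence $\mathrm{RCTS}(\alpha|x)\to C$ as $\alpha\to0$, and Corollary 2 applies to the conditional distribution. ■
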